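# Maximum Inner Product Search in Time Sublinear in Both the Number of Targets and the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ targets in dimension $d$, index-based algorithms for maximum inner product search skip most targets but read the whole query. Bandit-based algorithms skip most coordinates but visit every target. We show that both savings are available at once, for arbitrary vectors, if the coordinates of the query can be importance sampled as well as read. With an index of $\tilde O(n+d)$ words, a Johnson–Lindenstrauss embedding of the query can be computed in time $\tilde O(\sqrt{\min\{n,d\}})$ and passed to any existing search structure. With polynomial space, an $\epsilon$-best target can be found in time $O(n^\tau)$ for any fixed $\epsilon,\tau>0$, independently of $d$.

We also prove two unconditional lower bounds, both tight up to logarithmic factors. First, an index of size $S$ that needs only $T\ll\min\{n,\sqrt d\}$ accesses to the query has $ST^2=\Omega(nd)$. Second, in the bit-probe model, no index of size linear in $d$ achieves a dimension-free query cost of $o(\sqrt n)$, however its size depends on $n$.

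## 1 INTRODUCTION

In maximum inner product search (MIPS), targets $v_1,\dots,v_n\in\mathbb R^d$ are known in advance. A query $q$ then arrives, and one seeks
$$\arg\max_{i\in[n]}q^Tv_i .$$
We scale the vectors so that $\|q\|=1$ and $\|v_i\|\le1$. A target is *$\epsilon$-best* if its inner product is within $\epsilon$ of the maximum. A full scan costs $nd$, and the two main families of algorithms each attack one of these factors.

Index-based algorithms reduce $n$ to $n^\rho$ with $\rho<1$, but they spend time $\Omega(d)$ hashing the query. Bandit-based algorithms remove $d$ by sampling coordinates, but they pull each of the $n$ arms at least once. A recent example is LUCB-MB of Sasaki and Okajima (2026), which stores the norms of the targets and adapts its confidence intervals to the data under a moment boundedness assumption. Its authors leave open how to go beyond that assumption and how to use importance sampling.

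This paper asks how much importance sampling is worth. In particular, can it make the query time independent of $d$ and sublinear in $n$, with no assumption on the vectors?

Reading coordinates is not enough: if the targets are standard basis vectors and $q$ is one of them, $\Omega(n)$ reads are needed. Sampling alone also appears insufficient. For the analogous problem on distributions, Aamand et al. (2024) prove an almost linear lower bound for a broad class of indexes. The difficulty is that two independent samples of the same spread-out vector rarely share a coordinate, so they provide no hash key.

We show that the two operations together are much stronger than either one. Each target keeps a few coordinates, chosen with shared randomness. Call an entry *light* if its square is at most $T$ times the average square in its coordinate, and *heavy* otherwise. The kept light entries of all targets fall in only about $T$ coordinates, which the algorithm reads. Each coordinate has at most $n/T$ heavy entries, so a few samples of $q$ lead to a short list of the targets whose heavy entries matter. Balancing the two costs gives $\sqrt n$, and recursion gives smaller powers.

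Our contributions are as follows.

- We embed the query in dimension $O(\epsilon^{-2}\ln n)$, preserving all $n$ inner products, in time $\tilde O(\sqrt n)$ with an index of $\tilde O(n+d)$ words. Size $\tilde O(d^k+n^2)$ gives time $\tilde O(n^{1/(k+1)})$ (Theorem 3).
- We obtain MIPS algorithms whose time is independent of $d$ and polynomially sublinear in $n$ on all inputs (Corollary 4). We know of no earlier algorithm with both properties.
- We determine the trade-off between index size and accesses to the query, up to logarithmic factors (Theorem 6).
- We prove that $\sqrt n$ is the optimal dimension-free bit-probe cost for indexes of size linear in $d$ (Theorem 7). The proof turns an arbitrary linear-size data structure into a communication protocol.

## 2 RELATED WORK

**Index-based MIPS algorithms** MIPS reduces to near neighbor search (Shrivastava and Li, 2014), for which Andoni et al. (2017) give the optimal hashing-based time–space trade-off. Fast random projections (Ailon and Chazelle, 2009) and terminal embeddings (Cherapanamjeri and Nelson, 2021) reduce the dimension, but they still read the query in full.

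**Bandit-based MIPS algorithms** BoundedME (Liu et al., 2019), BanditMIPS (Tiwari et al., 2024), and LUCB-MB need tail assumptions for their guarantees and take time $\Omega(n)$. Baharav et al. (2024) use importance sampling to reduce the variance of each arm.

**Search without reading the query** The closest work is that of Herold et al. (2025). They find approximate nearest neighbors with $\tilde O(n)$ words and $\tilde O(n)$ coordinate reads, and they show that this is nearly optimal when only reads are allowed. Aamand et al. (2023) select the closest of $n$ distributions from samples, with slightly sublinear sample and time bounds. Aamand et al. (2024) show that, in the list-of-points model, polynomial space and $d/\mathrm{polylog}\,n$ samples force time $n^{1-o(1)}$. The combined access that we use is standard in distribution testing (Canonne and Rubinfeld, 2014) and quantum-inspired algorithms (Tang, 2019).

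**Techniques** Our algorithm builds on coordinated threshold sampling (Daliri et al., 2024), wedge sampling (Cohen and Lewis, 1999), and entrywise sparsification (Achlioptas and McSherry, 2007). Theorem 7 combines cell sampling (Panigrahy et al., 2010; Larsen, 2012) with decorrelation by conditioning (Montanari, 2008; Raghavendra and Tan, 2012). Its communication step follows Jayram (2009) and Braverman et al. (2016). Like the bound of Yao (1981), it holds for a sufficiently large universe.

## 3 COORDINATED SKETCHES FOR ARBITRARY VECTORS

**Definition 1.** *An* access *to a unit vector $q$ is either a* probe*, which returns $q_j$ for a chosen $j$, or a* sample*, which returns an independent index $j$ with probability $q_j^2$.*

The query is chosen independently of the randomness of the index. We count an access as one step, use words of $O(\ln(nd/\epsilon))$ bits, and treat arithmetic as exact. Rounding the targets toward zero to multiples of $\epsilon/d$, and rounding their embeddings, makes the stored numbers fit in $O(1)$ words at an $O(\epsilon)$ loss. The notation $\tilde O$ hides powers of $\ln(n/\delta)$ and dependence on the fixed parameters $\epsilon,\gamma,k$ below. It never hides dependence on $d$.

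Let $\epsilon,\gamma,\delta\in(0,1/2]$ and let $k\ge1$ be an integer. Put
$$\eta=\frac{\epsilon}{10},\qquad \lambda=\ln\frac{20kn}{\delta},\qquad A=\Big\lceil2\log_2\frac1\eta\Big\rceil,\qquad B=\Big\lceil\frac A\gamma\Big\rceil,$$
$$K=\frac{3\lambda}{\eta^2},\qquad \Lambda=2^{A+B}K=\epsilon^{-O(1/\gamma)}\lambda,\qquad \kappa=\sqrt{\frac{B}{B+2A}}\ge1-\gamma .$$

Draw independent uniform variables $\zeta_1,\dots,\zeta_d\in(0,1]$, shared by all vectors. A *scale* is a number $r=2^\ell$ with $\ell\in\mathbb Z$, and its sampling rate is $\pi_r=\min\{1,2^AKr\}$. The sketches of a target $v$ and a query $q$ are indexed by pairs $(j,r)$:
$$\phi(v)_{j,r}=\frac{v_j}{\sqrt{B\pi_r}}\,\mathbf 1\{v_j^2\le r<2^Bv_j^2,\ \zeta_j\le\pi_r\},$$
$$\psi(q)_{j,r}=\frac{q_j}{\sqrt{(B+2A)\pi_r}}\,\mathbf 1\{2^{-A}q_j^2\le r<2^{A+B}q_j^2,\ \zeta_j\le\pi_r\}.$$
The sketch $\phi(v)$ involves only the coordinates in
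$$R(v)=\{j:\zeta_j\le\Lambda v_j^2\},\qquad\text{and}\qquad\mathbb E|R(v)|\le\Lambda .$$

The next lemma needs no moment assumption. All proofs are in the Supplementary Material.

**Lemma 2.** *Fix $q$, $v$, and $H\subseteq[d]$, and let $\xi_j=\sum_r\psi(q)_{j,r}\phi(v)_{j,r}$. Each of the following fails with probability at most $2e^{-\lambda}$:*

1. $\big|\sum_j\xi_j-\kappa\,q^Tv\big|\le3\eta$;
2. $\sum_{j\in H}|\xi_j|\le\sum_{j\in H}|q_jv_j|+\eta$;
3. $\|\phi(v)\|^2\le1+\eta$;
4. $\|\psi(q)\|^2\le1+\eta$.

Probing every $R(v_i)$ would reveal all relevant entries of $\psi(q)$, at a cost of about $n\Lambda$. The index finds enough of these entries with far fewer probes.

## 4 PROPOSED MIPS ALGORITHM

### 4.1 Index

Fix an integer $T\ge n^{1/(k+1)}$. For a nonempty set $C$ of targets, define
$$p^C_j=\frac1{|C|}\sum_{i\in C}v_{ij}^2,\qquad H(C,i)=\{j:v_{ij}^2>Tp^C_j\},\qquad C_j=\{i\in C:j\in H(C,i)\}.$$
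Thus $H(C,i)$ holds the heavy coordinates of target $i$, and $|C_j|\le|C|/T$.

The index is a tree with root $[n]$. The children of a node $C$ of depth less than $k-1$ are the nonempty sets $C_j$. Every node stores
$$J(C)=\bigcup_{i\in C}\big(R(v_i)\setminus H(C,i)\big).$$
A node of depth $k-1$ also stores a thinned copy of each $C_j$. It keeps each $i\in C_j$ independently with probability
$$\theta_{ij}=\min\{1,\ 1/T+bv_{ij}^2\},\qquad b=128\lambda/\eta^4,$$
and sorts the kept entries by increasing $\theta_{ij}$. Children and nonempty lists are located by hashing.

The index further stores the sets $R(v_i)$ and the set $\mathcal D$ of pairs $(j,r)$ at which some $\phi(v_i)$ is nonzero. Finally, it stores a matrix $G$ with $m=O(\lambda/\eta^2)$ rows, columns indexed by $\mathcal D$, and independent uniform entries $\pm m^{-1/2}$. The image $\tilde v_i\in\mathbb R^{m+2}$ is $G\phi(v_i)/(1+\eta)$, padded to unit length in coordinate $m+1$.

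### 4.2 Query

Let $s_1=\lceil\lambda/\eta^2\rceil$ and $s_2=\lceil8T\lambda/\eta^2\rceil$.

**Algorithm 1** Embedding a query

1. Set $J=\emptyset$ and call VISIT$([n])$.
2. Probe $q_j$ for all $j\in J$. Let $\hat\psi$ be the restriction of $\psi(q)$ to the pairs $(j,r)\in\mathcal D$ with $j\in J$. These pairs satisfy $\zeta_j\le\pi_r$ automatically.
3. Return $\tilde q=G\hat\psi/(1+\eta)$, padded to unit length in coordinate $m+2$.

VISIT$(C)$:

1. Add $J(C)$ to $J$.
2. If $C$ has depth less than $k-1$, draw $s_1$ samples. For each sample $j$ with $C_j\neq\emptyset$, call VISIT$(C_j)$.
3. Otherwise, repeat the following $s_2$ times. Draw a sample $j$ and a uniform $x\in(0,1]$. *Read* the entries $i$ of the thinned list $C_j$ with $\theta_{ij}\le1/(Tx)$, and add their sets $R(v_i)$ to $J$.

A vector that is too long to be padded is replaced by an arbitrary unit vector.

### 4.3 Theoretical Analysis

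**Theorem 3.** *For all targets and every unit vector $q$, with probability at least $1-\delta$,*
$$|\tilde q^T\tilde v_i-\kappa\,q^Tv_i|\le\epsilon\qquad\text{for all }i\in[n].$$
*Algorithm 1 takes expected time $\Lambda^{k+O(1)}T$, and the expected number of words in the index is*
$$\Lambda^{O(1)}\,n\,(1+d/T)^{k-1}(1+d/T^2).$$

The known factor $\kappa$ does not affect the ranking, and $\gamma=\epsilon$ absorbs it into the error. With $\gamma=1/2$, all bounds are polynomial in $1/\epsilon$. For $T=\lceil n^{1/(k+1)}\rceil$, the size is $\tilde O(d^k+n^{2k/(k+1)})$. The original targets can be discarded after preprocessing.

Any index can now be built on the images. Andoni et al. (2017) prove that if $c>1$, $\rho_q,\rho_u\ge0$, and
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1},\tag{1}$$
then $c$-approximate near neighbor search at a given radius in $\mathbb R^m$ takes space $n^{1+\rho_u+o(1)}+O(mn)$ and time $n^{\rho_q+o(1)}+mn^{o(1)}$.

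**Corollary 4.** *Fix $\epsilon$ and $k$. Each of the following can be achieved with success probability $0.9$.*

*(a) An $\epsilon$-best target is found in time $n^{1-\Omega(\epsilon^2)}$ with space $\tilde O(d)+n^{1+o(1)}$.*

*(b) An $\epsilon$-best target is found in time $\tilde O(n^{1/(k+1)})$ with space $\tilde O(d^k)+n^{O(1/\epsilon^2)}$.*

*(c) Fix $-1<\beta<\alpha<1$, and let (1) hold strictly with $c^2=(1-\beta)/(1-\alpha)$. If some inner product is at least $\alpha$, a target with inner product at least $\beta$ is found in time $n^{\rho_q+o(1)}+\tilde O(\sqrt n)$ with space $n^{1+\rho_u+o(1)}+\tilde O(d)$.*

By (c), the dimension disappears from the query time of optimal hashing at essentially no cost in the exponent whenever $\rho_q\ge1/2$.

The corollary also applies to distributions, by taking square roots of probabilities. Given samples and probability evaluations of an unknown distribution, one can select the closest of $n$ candidates, up to $\epsilon$ in squared Hellinger distance, in time $\tilde O(n^{1/(k+1)})$. Evaluations therefore remove the barrier found by Aamand et al. (2024).

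Two variants cover the remaining parameter ranges.

**Proposition 5.** *(a) If $d\le n$, the guarantee of Theorem 3 can be achieved in expected time $\tilde O(\sqrt d)$ with $\tilde O(n)$ words.*

*(b) For every integer $T\ge1$, an index of expected size $\tilde O(n+nd/T^2)$ finds an $\epsilon$-best target with probability $1-\delta$, using $\tilde O(T)$ accesses in expectation.*

Part (b) bounds accesses only, not running time.

## 5 LOWER BOUNDS

In this section, a *correct* algorithm returns a $\frac12$-best target with probability at least $2/3$ on every input. Computation and shared randomness are free. Resource bounds are worst-case; Markov's inequality converts the expected bounds of Section 4 to this form. The constants $c_0,C_0>0$ are absolute, and $T\ge1$.

### 5.1 Small Indexes

**Theorem 6.** *Let $T\le c_0n$ and $d\ge C_0T^2\ln n$. Suppose a correct algorithm makes at most $T$ accesses and has free use of an index of $S$ bits.*

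*(a) If the index is its only information about the targets, then $ST^2\ge c_0nd$.*

*(b) If it may also open $T$ adaptively chosen targets and read them in full, then $ST^3\ge c_0nd$.*

Up to powers of $\ln(nd)$, part (a) matches Proposition 5(b). It also shows that $\sqrt{\min\{n,d\}}$ is the optimal embedding time for an index of size $\tilde O(n+d)$.

Part (b) covers algorithms that store only a few numbers per target, as LUCB-MB does. For large $d$, they need $\Omega(n)$ steps even with importance sampling.

### 5.2 Indexes of Linear Size

Theorem 6 says nothing once the index can hold all the targets. We now charge for reading it. Let the index consist of a *header* of at most $\sqrt d$ bits, which is free to read, and a *body*, which is read adaptively one bit at a time. Both are arbitrary functions of the targets.

**Theorem 7.** *For every $n$ and every $\sigma\ge1$ there is $d_0$ such that the following holds for all $d\ge d_0$. If a correct algorithm has a body of at most $\sigma d$ bits, makes at most $T\le c_0n$ accesses, and reads at most $L$ bits of the body, then*
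$$TL\ge c_0n .$$
*In particular, every correct algorithm with such a body has $T+L=\Omega(\sqrt n)$.*

The factor $\sigma$ may depend on $n$ arbitrarily. The bound is attained.

**Proposition 8.** *For every integer $T\in[\sqrt n,n]$, there is a correct algorithm with a header of $\tilde O(n)$ words and a body of $\tilde O(nd/T)$ bits that makes $\tilde O(T)$ accesses and reads $\tilde O(n/T)$ bits of the body.*

## 6 LIMITATIONS

The first limitation is the access model. Building a sampler for an explicit dense vector takes time $d$. Our algorithms help when a sampler already exists, as for a probability model that can be sampled and evaluated, or a vector maintained in a sampling structure.

The second is the form of the guarantee. Unlike LUCB-MB, we fix $\epsilon$ and $\delta$ when building the index, and we do not cover queries that depend on its randomness. We have not optimized the powers of $1/\epsilon$, and we report no experiments.

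The third concerns the lower bounds. The value of $d_0$ in our proof of Theorem 7 is doubly exponential in a power of $n$. The theorem counts bits, so it gives no comparable bound for cells of $\ln d$ bits. Whether the exponent $1/(k+1)$ is optimal for $k\ge2$ remains open.

## 7 CONCLUSION

Probes and importance samples together make MIPS sublinear in both $n$ and $d$ on arbitrary inputs. An index of about $n+d$ words reduces the cost of embedding a query to about $\sqrt{\min\{n,d\}}$, which is optimal at that size. Polynomially larger indexes reduce the whole search to any fixed positive power of $n$.

# Supplementary Material

## A PROOF FOR LEMMA 2

The window of a nonzero $v_j$ contains exactly $B$ scales, and that of a nonzero $q_j$ contains exactly $B+2A$. Let $\mathcal S_j$ be the set of scales in both windows. Then
$$\xi_j=\frac{\kappa q_jv_j}{B}\sum_{r\in\mathcal S_j}\frac{\mathbf 1\{\zeta_j\le\pi_r\}}{\pi_r},\qquad \mathbb E\xi_j=\kappa q_jv_j\frac{|\mathcal S_j|}{B}.$$
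If $2^{-A}\le q_j^2/v_j^2\le2^A$, then $|\mathcal S_j|=B$. Otherwise,
$$|q_jv_j|\le2^{-A/2}\max\{q_j^2,v_j^2\}\le\eta(q_j^2+v_j^2).$$
Hence $|\sum_j\mathbb E\xi_j-\kappa q^Tv|\le2\eta$. Also $\mathbb E|\xi_j|\le|q_jv_j|$.

Only scales with $\pi_r<1$ contribute randomness. For such a scale in $\mathcal S_j$, we have $|q_jv_j|\le2^Ar=\pi_r/K$. The random part of $\xi_j$ therefore has a fixed sign, magnitude at most $1/K$, and mean magnitude at most $|q_jv_j|$. The $\xi_j$ are independent, and their variances sum to at most $1/K$.

By Bernstein's inequality, each of $\sum_j\xi_j$ and $\sum_{j\in H}|\xi_j|$ deviates from its mean by more than $\eta$ with probability at most $2e^{-K\eta^2/3}=2e^{-\lambda}$. This proves items 1 and 2.

The same argument proves items 3 and 4. The means are $\|v\|^2$ and $1$, and we have $v_j^2\le2^Ar$ and $q_j^2\le2^Ar$ on the respective windows. □

## B PROOF FOR THEOREM 3

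### B.1 Coverage

We first show that each target $i$, except with probability $(k+1)e^{-\lambda}$, has a set $H_i$ such that
$$R(v_i)\setminus J\subseteq H_i,\qquad\sum_{j\in H_i}|q_jv_{ij}|\le\eta.\tag{2}$$
The set $H_i$ will be independent of $\zeta$ and $G$, because the nodes visited and the entries read do not depend on them.

Call $i\in C$ *settled* at $C$ if $\sum_{j\in H(C,i)}|q_jv_{ij}|\le\eta$. If $i$ is settled at a visited node $C$, then $H_i=H(C,i)$ satisfies (2).

Start at the root, and suppose that $i$ is not settled at the current node $C$. By Cauchy–Schwarz, a sample lies in $H(C,i)$ with probability more than $\eta^2$. If $C$ has depth less than $k-1$, one of its $s_1$ samples does so, except with probability $e^{-\lambda}$. The corresponding child contains $i$ and is visited, and we continue from there.

It remains to treat an unsettled target at depth $k-1$. Let
$$H'=\{j\in H(C,i):\eta|q_j|\le2|v_{ij}|\}.$$
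The other heavy coordinates contribute at most $\eta/2$ to $\sum_j|q_jv_{ij}|$. By Cauchy–Schwarz, $\mu:=\sum_{j\in H'}q_j^2\ge\eta^2/4$. Consider
$$W=\sum_{j\in H'}\frac{q_j^2}{\theta_{ij}}\mathbf 1\{i\text{ is kept in }C_j\},$$
which has mean $\mu$. Every nonconstant term lies in $[0,4/(b\eta^2)]$, so the Chernoff bound gives
$$\mathbb P(W<\mu/2)\le e^{-\mu b\eta^2/32}\le e^{-\lambda}.$$

Since $\theta_{ij}\ge1/T$, a kept entry is read with probability $1/(T\theta_{ij})$ when $j$ is sampled. Given $W\ge\mu/2$, each repetition thus reads $i$ with probability at least $W/T\ge\eta^2/(8T)$. Except with probability $e^{-\lambda}$, one of the $s_2$ repetitions does so. Then $R(v_i)\subseteq J$, and $H_i=\emptyset$ satisfies (2).

### B.2 Accuracy

Condition on the sets $H_i$ and apply Lemma 2 to each $(q,v_i,H_i)$. We have $\hat\psi^T\phi(v_i)=\sum_{j\in J}\xi_j$, and $\xi_j=0$ outside $R(v_i)$. By (2),
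$$|\hat\psi^T\phi(v_i)-\kappa q^Tv_i|\le3\eta+2\eta,\qquad\|\hat\psi\|^2\le1+\eta,\qquad\|\phi(v_i)\|^2\le1+\eta .$$

For suitable $m=O(\lambda/\eta^2)$, the matrix $G$ preserves the squared norm of any fixed vector within a factor $1\pm\eta$, except with probability $2e^{-\lambda}$ (Achlioptas, 2003). Apply this to the $3n+1$ vectors $\hat\psi$, $\phi(v_i)$, and $\hat\psi\pm\phi(v_i)$.

By polarization, each inner product changes by at most $\eta(1+\eta)\le2\eta$. The vectors $G\hat\psi$ and $G\phi(v_i)$ have norm at most $1+\eta$, so padding is possible. Dividing both by $1+\eta$ changes their inner product by at most $(1+\eta)^2-1\le3\eta$.

The total error is at most $10\eta=\epsilon$. The total failure probability is at most
$$\big(4(3n+1)+(k+1)n\big)e^{-\lambda}\le\delta.$$

### B.3 Time and Size

At most $2s_1^{k-1}$ calls to VISIT occur. If $j\in J(C)$, then $\zeta_j\le\Lambda Tp^C_j$. Hence $\mathbb E|J(C)|\le\Lambda\min\{T,|C|\}$.

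A node of depth $k-1$ has $|C|\le n/T^{k-1}\le T^2$. When $j$ is sampled there, each member of $C_j$ is kept and read with probability exactly $1/T$. A repetition therefore reads at most $|C|/T^2\le1$ entries in expectation. These entries form a prefix of the sorted list, and each adds at most $\Lambda$ coordinates in expectation.

Each coordinate in $J$ costs $O((B+2A)m)$ time. The expected total is $\Lambda^{k+O(1)}T$.

The sizes of the nodes of depth $\ell$ sum to at most $n(d/T)^\ell$. So the sizes of all nodes sum to at most $n(1+d/T)^{k-1}$. In expectation, a node stores at most $\Lambda|C|$ coordinates, and its thinned lists have total length
$$\sum_j\sum_{i\in C_j}\theta_{ij}\le|C|\,(d/T^2+b).$$
The remaining objects take $O(n\Lambda Bm)$ words in expectation. This gives the stated size. □

## C PROOFS FOR THE OTHER UPPER BOUNDS

**Corollary 4.** We repeat the near neighbor structures to make their failure probabilities sufficiently small.

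For (a) and (b), apply Theorem 3 with $\gamma=1/2$ and accuracy $\epsilon/8$. Since $\kappa\ge1/2$, an $\epsilon/4$-best image corresponds to an $\epsilon$-best target.

Build near neighbor structures on the images with $c^2=1+\epsilon/20$, one for each squared radius in $\{\epsilon/4,2\epsilon/4,\dots\}$ up to $4+\epsilon/4$. The closest returned image has squared distance within $\epsilon/2$ of the minimum, so it is $\epsilon/4$-best. Condition (1) allows $\rho_u=0$ with $\rho_q=1-(1-c^{-2})^2$, which gives (a) with $k=1$. It also allows $\rho_q=0$ with $\rho_u=O(\epsilon^{-2})$, which gives (b).

For (c), take $k=1$ and embedding accuracy $\epsilon'$. The promised target has an image at squared distance at most $2(1-\kappa\alpha+\epsilon')$ from $\tilde q$. Every target with inner product below $\beta$ has an image at squared distance more than $2(1-\kappa\beta-\epsilon')$. The ratio of these bounds tends to $c^2$ as $\epsilon',\gamma\to0$, so sufficiently small constants preserve (1). □

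**Proposition 5(a).** Draw $\lceil\lambda\sqrt d\rceil$ samples. Except with probability $\sqrt d\,e^{-\lambda}$, they include every $j$ with $q_j^2\ge d^{-1/2}$. Any other coordinate on which $\psi(q)$ is nonzero has $\zeta_j\le2^A\Lambda/\sqrt d$.

Store all coordinates that satisfy this last inequality. Their expected number is at most $2^A\Lambda\sqrt d$. Together with the samples, they form a set $J$ that covers $\psi(q)$, and Section B.2 applies with no missing terms. □

**Proposition 5(b).** Build the index with $k=1$ and the given $T$, also storing $v_{ij}$ for $j\in R(v_i)$ and for kept entries. Probe $J([n])$. Perform the $s_2$ repetitions, probing each sampled coordinate but adding no sets $R(v_i)$. Estimate $q^Tv_i$ by
$$\sum_{j\in R(v_i)\setminus H([n],i)}\frac{q_jv_{ij}}{\min\{1,\Lambda v_{ij}^2\}}+\frac T{s_2}\sum_{\text{reads of }(i,j)}\frac{v_{ij}}{q_j}.$$

The two terms are independent, and they are unbiased for the light and heavy parts of $q^Tv_i$. The first has variance at most $1/\Lambda$. For the second, the conditional mean given the thinned lists has variance at most $1/b$, and the expected conditional variance is at most $T/s_2$.

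The total variance is at most $3\eta^2$, so the error exceeds $\epsilon/2$ with probability at most $3/25$. Take medians over $O(\lambda)$ independent copies and return the target with the largest estimate. □

**Proposition 8.** Take $k=1$ and $\epsilon=1/4$, $\gamma=1/10$. Store the full lists $C_j$ in a fixed-width array with $\lceil n/T\rceil$ entries of $O(\ln n)$ bits per coordinate. This array is the body, and everything else goes in the header.

At query time, probe $J([n])$ and draw $s_1$ samples. Read the list of each sample, and probe $R(v_i)$ for every listed target. As in Section B.1, an unsettled target is listed except with probability $e^{-\lambda}$. Section B.2 then applies. Running it with embedding accuracy $\epsilon/2$, a scan of the images returns a $\frac12$-best target.

The algorithm reads $\tilde O(n/T)$ body bits and makes $\tilde O(T+n/T)=\tilde O(T)$ accesses in expectation. Markov's inequality gives worst-case bounds. □

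## D THE HARD INSTANCE

We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, both in nats. We use Pinsker's inequality and the variational inequality
$$\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu\ln f-\ln\mathbb E_\mu f\qquad(f\ge0).\tag{3}$$

Let $M=100T$. Padding with zero targets and zero coordinates changes $n$ and $d$ by factors of at most 2. We may therefore assume
$$n=Mw,\qquad d=MD,\qquad w\ge100,\qquad D\text{ even},\qquad D\ge\max\{2T,8\ln(100n)\}.$$

Call a map $[n]\to[M]$ *balanced* if it takes each value exactly $w$ times. Let $X_1,\dots,X_D$ be independent uniform balanced maps. Index the coordinates by a *block* $u\in[D]$ and a *symbol* $y\in[M]$, and set
$$v_i(u,y)=D^{-1/2}\,\mathbf 1\{X_u(i)=y\}.$$
The query is $q=v_{i^*}$ for an independent uniform $i^*\in[n]$.

Two distinct targets agree in a block with probability at most $1/M$. By Hoeffding's inequality, with probability at least $0.99$, all other targets have inner product less than $1/2$ with $q$. A correct algorithm thus returns $i^*$ with probability at least $0.65$.

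Give the algorithm, in advance, a uniform tuple $U=(u_1,\dots,u_T)$ of distinct blocks and the symbols $Y_a=X_{u_a}(i^*)$. It can simulate its samples from these, using its own coins to decide when a block repeats. By averaging, fix all coins, including those of the preprocessing.

In the *blind run*, probes in the blocks of $U$ are answered correctly from $Y$, and all other probes are answered with 0. The run is stopped if it exceeds a resource bound. Let $F$ be a uniform subset of $[D]\setminus U$ of size $D/2$. Let $\mathcal L$ consist of the output of the blind run, together with $X_u^{-1}(y)$ for every probe $(u,y)$ of that run with $u\in F$.

**Lemma 9.** *We have $|\mathcal L|\le n/50$ and $\mathbb P(i^*\in\mathcal L)\ge0.32$.*

*Proof.* The size is at most $1+Tw\le n/50$.

Call a probe $(u,y)$ of the blind run a *hit* if $u\notin U$ and $X_u(i^*)=y$. Without a hit, the blind run equals the real run. So with probability at least $0.65$, the blind run outputs $i^*$ or has a hit. Given the run, the block of its first hit lies in $F$ with probability at least $1/2$. □

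We may equivalently draw $F$ first, and then draw $U$ uniformly from the distinct tuples outside $F$.

## E PROOF FOR THEOREM 6

**Step 1: restricting the targets.** We construct a random set $\mathcal I\ni i^*$ of size $N$ and a list $\mathcal L'\subseteq\mathcal I$. In case (a), take $N=n$ and $\mathcal L'=\mathcal L$.

In case (b), take $N=w$ and choose the other members of $\mathcal I$ uniformly. Stop the blind run when it first tries to open a member of $\mathcal I$, and declare that member its output. Let $\mathcal L'$ be the list of this stopped run, intersected with $\mathcal I$.

The blind run opens a member of $\mathcal I\setminus\{i^*\}$ with probability at most $TN/n=0.01$. Otherwise, $i^*\in\mathcal L$ implies $i^*\in\mathcal L'$. Also $|\mathcal L'|\le1+|\mathcal L\cap\mathcal I|$, which has mean at most $2+N/50$. In both cases,
$$\mathbb P(i^*\in\mathcal L')\ge0.31,\qquad\mathbb E|\mathcal L'|\le0.04N.$$

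Let $Z$ be the index. Let $\Sigma$ consist of $\mathcal I$, $F$, the maps $X_u$ for $u\in F$, and all targets outside $\mathcal I$. The list $\mathcal L'$ is a function of $(Z,\Sigma,U,Y)$. Given $(Z,\Sigma,U)$, the target $i^*$ is uniform on $\mathcal I$. Pinsker's inequality gives
$$\iota:=\mathsf I(i^*;Y\mid Z,\Sigma,U)\ge2(0.27)^2>0.14.\tag{4}$$

**Step 2: the information in the samples.** Condition on $\Sigma$ and $U$. For $u\notin F$, the restrictions $X_u|_{\mathcal I}$ are independent, and each is a uniform rearrangement of a fixed multiset.

Let $\Xi_i=(X_{u_a}(i))_{a\le T}$, so that $Y=\Xi_{i^*}$. All $\Xi_i$ with $i\in\mathcal I$ have the same law, so $Y$ is independent of $i^*$. Therefore
$$\mathsf I(i^*;Y\mid Z)\le\mathsf I(i^*,Z;Y)=\frac1N\sum_{i\in\mathcal I}\mathsf I(Z;\Xi_i).\tag{5}$$

Carlen et al. (2006) prove that for a uniform permutation $\pi$ of $[N]$ and nonnegative functions $f_i$,
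$$\mathbb E\prod_if_i(\pi(i))\le\prod_i\big(\mathbb Ef_i(\pi(i))^2\big)^{1/2}.$$
Applying this to one block at a time gives the same inequality for functions $f_i(\Xi_i)$.

For a value $z$ of $Z$, let $f_i^2$ be the density of $\Xi_i$ given $Z=z$, relative to its law without that conditioning. Then $\mathbb E\prod_if_i(\Xi_i)\le1$. Use $f=\prod_if_i$ in (3) and average over $z$ to obtain
$$\sum_{i\in\mathcal I}\mathsf I(Z;\Xi_i)\le2\,\mathsf I\big(Z;(X_u)_{u\in U}\big).\tag{6}$$

**Step 3: averaging over blocks.** Order the blocks outside $F$. Because they are independent, the chain rule gives
$$\mathsf I\big(Z;(X_u)_{u\in U}\big)\le\sum_{u\in U}\mathsf I(Z;X_u\mid X_{<u}).$$
The terms $\mathsf I(Z;X_u\mid X_{<u})$ do not depend on $U$, and their sum over all $u\notin F$ is at most $S$. Each such block lies in $U$ with probability $2T/D$.

Averaging (5) and (6) therefore gives $\iota\le4TS/(ND)$. By (4),
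$$S=\Omega(ND/T)=\Omega(Nd/T^2).$$
Substituting $N=n$ proves (a), and substituting $N=n/(100T)$ proves (b). □

## F PROOF FOR THEOREM 7

We first show that a body of linear size behaves as if each of its bits were public or held by the owner of one sampled block. We then bound what these owners can communicate.

### F.1 Linear Size Implies Locality

**Lemma 10.** *Fix a finite set $\mathcal X$, integers $s,\Gamma\ge1$, and numbers $\sigma\ge1$ and $\beta\in(0,1)$. The following holds for all sufficiently large $D$.*

*Let $X\in\mathcal X^D$ be random, with $\mathsf H(X)\ge D\ln|\mathcal X|-D^{2/3}$. Let $(W_c)$ be a family of at most $\sigma D$ bits, jointly distributed with $X$. For each $U\in[D]^s$, let $\mathcal N(U)$ be a fixed set of at most $\Gamma$ bit positions.*

*Then for every $U$ there are tuples $Z,P_1,\dots,P_s$ of these variables such that $P_a$ contains $X_{u_a}$, and every bit in $\mathcal N(U)$ is contained in $Z$ or in some $P_a$. They can be chosen so that*
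$$\Delta(U)=\Big[\sum_a\mathsf H(P_a\mid Z)-\mathsf H(P_1,\dots,P_s\mid Z)\Big]+\sum_a\big(\ln|\mathcal X|-\mathsf H(X_{u_a}\mid Z)\big)$$
*has mean at most $\beta$ over uniform $U\in[D]^s$.*

*Proof.* We use parameters $p,\tau\in(0,1)$ and an integer $\ell$, chosen at the end. Entropies are taken over $(X,W)$ with all indices fixed.

**Step 1: local bits.** Call $c$ *local to $(a,u)$* if $\mathbb P(c\in\mathcal N(U)\mid u_a=u)\ge\tau$. There are at most $\Gamma/\tau$ such positions. Let $P_{a,u}$ consist of $X_u$ and these bits. Its entropy is at most $h=\ln|\mathcal X|+\Gamma/\tau$.

Set $P_a=P_{a,u_a}$. Let $\mathcal G(U)$ be the set of positions in $\mathcal N(U)$ that are local to none of the pairs $(a,u_a)$.

**Step 2: decorrelation.** Fix a set $\mathcal R$ of bit positions. Draw independent uniform tuples $U^1,U^2,\dots$. Let $Z^t$ consist of the bits in $\mathcal R$ and all $P_{a,u^j_a}$ with $a\le s$ and $j\le t$. Put
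$$\Phi_t=\mathbb E\sum_a\mathsf H(P_{a,u_a}\mid Z^t)\in[0,sh].$$
The tuple $(u^{t+1}_1,\dots,u^{t+1}_{a-1},u_a)$ has the same law as $(u_1,\dots,u_a)$, independently of $U^1,\dots,U^t$. Hence
$$\Phi_t-\Phi_{t+1}\ge\mathbb E\sum_a\mathsf I(P_a;P_1,\dots,P_{a-1}\mid Z^t).$$

The sum on the right is the bracketed term of $\Delta$, with $Z=Z^t$. So for some $t<\ell$ and some choice of $U^1,\dots,U^t$, that term has mean at most $sh/\ell$ over $U$. Call the resulting tuple $Z_{\mathcal R}$. It satisfies $\mathsf H(Z_{\mathcal R})\le|\mathcal R|+\ell sh$.

Let $e(u,\mathcal R)=\ln|\mathcal X|-\mathsf H(X_u\mid Z_{\mathcal R})$, which lies in $[0,\ln|\mathcal X|]$. By subadditivity of entropy,
$$\sum_ue(u,\mathcal R)\le D\ln|\mathcal X|-\mathsf H(X\mid Z_{\mathcal R})\le D^{2/3}+|\mathcal R|+\ell sh.\tag{7}$$

**Step 3: sampling the other bits.** Let $\mathcal R$ contain each position independently with probability $p$, and define
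$$\omega(U,\mathcal R)=p^{-|\mathcal G(U)|}\,\mathbf 1\{\mathcal G(U)\subseteq\mathcal R\}.$$
Then $\mathbb E_{\mathcal R}\,\omega=1$ for every $U$, and $\omega\le p^{-\Gamma}$.

Let $\omega_a=\mathbb E[\omega\mid u_a,\mathcal R]$. Take $U,U'$ with the same $a$-th entry and otherwise independent. No position in $\mathcal G(U)$ is local to $(a,u_a)$, so $\mathcal G(U)$ meets $\mathcal G(U')$ with probability at most $\Gamma\tau$. Therefore
$$\mathbb E\omega_a^2=\mathbb E\,p^{-|\mathcal G(U)\cap\mathcal G(U')|}\le1+\Gamma\tau p^{-\Gamma},$$
and so $\mathbb E|\omega_a-1|\le\sqrt{\Gamma\tau p^{-\Gamma}}$.

**Step 4: conclusion.** Let $\Delta(U,\mathcal R)$ be the value of $\Delta$ with $Z=Z_{\mathcal R}$. For the bracketed term, use $\omega\le p^{-\Gamma}$. For the other terms, use (7) and the identity $\mathbb E[\omega\,e(u_a,\mathcal R)]=\mathbb E[\omega_a\,e(u_a,\mathcal R)]$. This gives
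$$\mathbb E[\omega\Delta]\le\frac{p^{-\Gamma}sh}{\ell}+s\Big(p\sigma+\frac{D^{2/3}+\ell sh}{D}+\ln|\mathcal X|\sqrt{\Gamma\tau p^{-\Gamma}}\Big).$$

Choose $p$ small, then $\tau$ small, then $\ell$ large, and finally $D$ large, so that the right side is at most $\beta$. For each $U$, choose $\mathcal R\supseteq\mathcal G(U)$ to minimize $\Delta(U,\mathcal R)$. The minimum is at most $\mathbb E_{\mathcal R}[\omega\Delta]$, and $Z_{\mathcal R}$ contains all bits in $\mathcal G(U)$. □

### F.2 A Communication Bound

**Lemma 11.** *Let $P_1,\dots,P_T$ be conditionally independent given $Z$. Suppose $P_a$ contains a balanced map $X_a$ that is uniform given $Z$. Let $i^*$ be uniform and independent of these variables, and let $Y_a=X_a(i^*)$.*

*Consider a deterministic procedure that knows $(Z,Y)$ and adaptively requests $L$ bits, each a function of $Z$ and one $P_a$. If it outputs a list of at most $n/50$ targets, then the list contains $i^*$ with probability at most $0.02+2\sqrt{L/w}$.*

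*Proof.* Let $\mathbb P_0$ be the law under which $Y$ is uniform on $[M]^T$ and independent of everything else. Under $\mathbb P_0$, the sets $\mathcal B_a=X_a^{-1}(Y_a)$ are independent uniform $w$-subsets of $[n]$, and they are independent of $(Z,Y)$. The true law given $i^*=i$ has density $\prod_aM\mathbf 1\{i\in\mathcal B_a\}$ relative to $\mathbb P_0$.

Let $\Pi$ consist of $Z$, $Y$, and the bits received. Each answer restricts only one $P_a$, so under $\mathbb P_0$ the $P_a$ remain independent given $\Pi$. The density of $\Pi$ given $i^*=i$ is therefore $\prod_ar_a(i)$, where
$$r_a(i)=M\,\mathbb P_0(i\in\mathcal B_a\mid\Pi),\qquad\frac1n\sum_ir_a(i)=1 .$$

**Step 1: one block.** By Maclaurin's inequality, $\prod_{i\in\mathcal B}r_a(i)$ has mean at most 1 over uniform $w$-subsets $\mathcal B$. Apply (3) to this function and the conditional law of $\mathcal B_a$ given $\Pi$. This yields
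$$\frac wn\sum_i\mathbb E_0[r_a(i)\ln r_a(i)]\le\mathsf I_0(\mathcal B_a;\Pi),$$
a basic case of entropic independence (Anari et al., 2022). By independence, $\sum_a\mathsf I_0(\mathcal B_a;\Pi)\le L$. Since $(1-\sqrt r)^2\le r\ln r-r+1$, we obtain
$$\frac1n\sum_i\sum_a\mathbb E_0\big(1-\sqrt{r_a(i)}\big)^2\le\frac Lw.\tag{8}$$

**Step 2: all blocks.** This step is the argument of Jayram (2009). Fix $i$. For $E\subseteq[T]$, let $g_E=\prod_{a\in E}\sqrt{r_a(i)}$, which is a unit vector in $L^2(\mathbb P_0)$. Put $f(E)=\|g_E-1\|^2$. For disjoint $E$ and $E'$, we have $f(E\cup E')=\|g_E-g_{E'}\|^2$.

Add blocks with $r_a\equiv1$ so that their number is a power of two. For a partition into $t$ parts,
$$\sum_{x<y}f(E_x\cup E_y)=\sum_{x<y}\|g_{E_x}-g_{E_y}\|^2\le t\sum_xf(E_x).$$
A uniform perfect matching contains each pair with probability $1/(t-1)$. So the parts can be merged in pairs while multiplying $\sum_xf(E_x)$ by at most $t/(t-1)$. Repeating this, and using $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, we get
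$$f([T])\le4\sum_af(\{a\}).$$

The total variation distance between the law of $\Pi$ given $i^*=i$ and its law under $\mathbb P_0$ is at most $\sqrt{f([T])}$. By (8), its average over $i$ is at most $2\sqrt{L/w}$. Under $\mathbb P_0$, the list contains an independent uniform target with probability at most $0.02$. □

### F.3 Completing the Proof

We may assume $L\le n$, so that $T$ and $L$ range over finitely many values. Use the instance of Section D. After padding, the header has at most $2\sqrt d$ bits and the body has at most $2\sigma d$ bits.

By Lemma 9 and averaging, fix $F$ and $(X_u)_{u\in F}$ so that $\mathbb P(i^*\in\mathcal L)\ge0.32$. There remain $D'=D/2$ independent blocks.

Header values of probability less than $2^{-2\sqrt d}/100$ have total probability at most $0.01$. Hence we can fix some other header value for which $\mathbb P(i^*\in\mathcal L)\ge0.31$. This conditioning lowers the entropy of the remaining maps by at most $2\sqrt d+5$, which is less than $D'^{2/3}$ for large $d$.

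The blind run and the list $\mathcal L$ are now determined by $U$, $Y$, and the body bits read. For a tuple $U$ of distinct blocks, let $\mathcal N(U)$ contain every position that the run could read, for any $Y$ and any answers. Then $|\mathcal N(U)|\le M^T2^L$. For other tuples, let $\mathcal N(U)=\emptyset$.

Apply Lemma 10 to the $D'$ blocks with $s=T$, $\Gamma=M^T2^L$, size factor $4\sigma M$, and $\beta=10^{-4}$. None of these parameters depends on $d$.

For each $U$, define an *ideal* law of $(Z,P_1,\dots,P_T)$ as follows. The variable $Z$ has its true law. Independently for each $a$, draw $X_{u_a}$ uniformly, and draw the rest of $P_a$ from its true conditional law given $(Z,X_{u_a})$, chosen arbitrarily where undefined. The KL divergence of the true law from the ideal law is exactly $\Delta(U)$.

For large $d$, at least half of all tuples have distinct entries, so $\Delta(U)$ has mean at most $2\beta$ over those tuples. By Pinsker's inequality, the two laws are at average total variation distance at most $\sqrt\beta=0.01$.

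Assign each position in $\mathcal N(U)$ to one tuple among $Z,P_1,\dots,P_T$ that contains it, and answer the body reads from that tuple. Under both laws, draw $i^*$ uniformly and set $Y_a=X_{u_a}(i^*)$. Under the true law, this reproduces the blind run. Under the ideal law, it is a procedure covered by Lemma 11. Therefore
$$0.31\le0.01+0.02+2\sqrt{L/w}.$$
It follows that $L\ge w/52=n/(5200\,T)$, which proves the theorem. □
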